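\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}

\newcommand{\bfs}{{\boldsymbol s}}
\newcommand{\bfu}{{\boldsymbol u}}
\newcommand{\bfv}{{\boldsymbol v}}
\newcommand{\bfw}{{\boldsymbol w}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\bfz}{{\boldsymbol z}}

\begin{document}

\title{The Hybrid $k$-Deck Problem with Mixed Traces: Block Decks Correct Two Deletions but Not Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary sequence of length $n$ can be recovered from its $(t+1)$-deck and one trace in which $t$ zeros were deleted, no matter how large $n$ is. The decoder only needs the multiplicities of subsequences with at most two runs, which we call the \emph{block deck}. We ask when a block deck of order independent of $n$ still suffices if the trace has lost $t_0$ zeros and $t_1$ ones, and prove that this happens if and only if $t_0t_1\leq 1$. For $t_0=t_1=1$ and $n\geq 7$, the smallest sufficient order is exactly four, both for the block deck and for the full deck. In particular, the sequences with any given $4$-deck form a two-deletion-correcting code. For fixed $t_0,t_1$ with $t_0t_1\geq 2$, the block deck must have order $\Omega(\log n/\log\log n)$. Hence, Varshamov--Tenengolts-type checksums of bounded degree in the position and the prefix weight cannot recover every sequence from three deletions. We also show that for fixed $t\geq 3$ and $k\geq 4$, the worst-case number of distinct traces of length $n-t$ needed alongside the block $k$-deck is $\Theta(n^{t-3})$. Our lower bounds for three or more deletions apply to block decks only.
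\end{abstract}

\section{Introduction}

The $k$-deck of a sequence $\bfx\in\{0,1\}^n$ records how often each string of length $k$ occurs in $\bfx$ as a subsequence. Kalashnik~\cite{K73} asked how large $k$ has to be for this information to identify $\bfx$. Following work of Scott~\cite{Scott}, the upper bound $O(\sqrt n)$ was obtained in~\cite{KR97}, while a lower bound of $\exp(\Omega(\sqrt{\log n}))$ was given in~\cite{DS03}. Bounds that do not depend on $n$ are known for several structured classes, such as sequences with few ones or few runs~\cite{FLMNR,A26}.

Motivated by nanopore sequencing, Gabrys and Milenkovic~\cite{GM17} introduced the hybrid $k$-deck problem, in which the decoder also holds a long subsequence of $\bfx$, called a trace. They showed that if the trace arises from deleting $t$ zeros, then $k=t+1$ suffices for every $n$. Their restriction to zeros idealizes the observation that one class of DNA bases is lost more often than the other. Since the second class is not immune to errors, one would like to know how much of the result survives when even a single one is deleted as well.

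The decoder of~\cite{GM17} reads a small part of the deck, namely the multiplicities of the strings $1^j0$. We allow the decoder to read the multiplicities of all strings $0^i1^j$ and $1^j0^i$ of length at most $k$, and refer to this data as the \emph{block $k$-deck}. Reconstruction from counts of this kind, without a trace, was considered in~\cite{FLMNR}. Knowing the block $k$-deck is the same as knowing all checksums
\begin{equation}\label{eq:checks}
\sum_{i=1}^n P(i,\,x_1+\cdots+x_i)\,x_i,\qquad \deg P<k.
\end{equation}
These include the Varshamov--Tenengolts (VT) checksum $\sum_i ix_i$, which corrects one deletion~\cite{L66}, and the higher moments $\sum_i i^jx_i$ used in~\cite{Scott,KR97}. Our question is the following: For which $t_0$ and $t_1$ does a block deck of bounded order undo the deletion of $t_0$ zeros and $t_1$ ones?

The closest earlier results suggest that difficulties begin at $t_0=t_1=1$. Grigorescu, Sudan and Zhu~\cite{GSZ} constructed pairs of sequences at insertion-deletion distance four that agree in arbitrarily many moments $\sum_i i^jx_i$. The two-deletion codes of~\cite{GS19,SRB,GH21} all use information about \emph{adjacent} symbols, such as substring locations or run numbers, which a deck does not record. We are not aware of an earlier bound on the deck order that is independent of $n$ for any $t_0,t_1\geq 1$.

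We show that the boundary lies one deletion further. Four sums computed from the block $4$-deck, together with the weight, correct any two deletions in any sequence. On the other hand, no block deck of bounded order corrects the deletion of two zeros and a one. The second statement concerns the checksums~\eqref{eq:checks}, and we do not settle whether a \emph{full} deck of bounded order corrects three arbitrary deletions.

Section~\ref{sec:two} sets up the problem and solves it for two deletions. Section~\ref{sec:three} contains the construction for three deletions and the resulting classification. In Section~\ref{sec:multi}, we combine both results to find how many traces are needed alongside a block deck of fixed order.

\section{Problem Statement and Two-Deletion Analysis}\label{sec:two}

A \emph{$(t_0,t_1)$-trace} of $\bfx$ is a sequence obtained by deleting $t_0$ zeros and $t_1$ ones from $\bfx$. Let $f(n;t_0,t_1)$ be the least $k\geq 1$ such that no two distinct sequences in $\{0,1\}^n$ have both the same $k$-deck and a common $(t_0,t_1)$-trace. Define $g(n;t_0,t_1)$ in the same way for the block $k$-deck. For $k\leq n$, the $k$-deck determines all smaller decks, so that $f\leq g$. By complementation, both functions are symmetric in $t_0$ and $t_1$. Note that the decoder need not be told $t_0$ and $t_1$, since they follow from the weights of $\bfx$ and of the trace.

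The proof of~\cite[Theorem~2]{GM17} recovers $\bfx$ from a $(t,0)$-trace and the multiplicities of $1^j0$, $1\leq j\leq t$. Thus,
\begin{equation}\label{eq:GM}
g(n;t,0)=g(n;0,t)\leq t+1.
\end{equation}

Throughout, $[K]=\{1,\ldots,K\}$, and $n_{\bfx,\bfs}$ is the multiplicity of $\bfs$ as a subsequence of $\bfx$. If $\bfx$ has weight $N$ and $\ell\in[N]$, we write $a_\ell$ for the number of zeros that precede the $\ell$-th one.

\begin{claim}\label{cl:moments}
Two sequences of length $n$ have the same block $k$-deck if and only if they have the same sums $\sum_\ell P(\ell,a_\ell)$ for all polynomials $P$ of total degree less than $k$.
\end{claim}
\begin{IEEEproof}
Either condition implies that the sequences have the same weight $N$, and hence the same multiplicities of $0^i$. For $j\geq 1$, we have
\begin{align*}
n_{\bfx,0^i1^j}&=\sum_{\ell=1}^N\binom{a_\ell}{i}\binom{N-\ell}{j-1},\\
n_{\bfx,1^j0^i}&=\sum_{\ell=1}^N\binom{\ell-1}{j-1}\binom{n-N-a_\ell}{i}.
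\end{align*}
Each summand is a polynomial in $(\ell,a_\ell)$ of degree $i+j-1$. Those of the first kind with $i+j\leq k$ form a basis of the polynomials of degree less than $k$.
\end{IEEEproof}

The $\ell$-th one has position $\ell+a_\ell$ and prefix weight $\ell$, so the sums in Claim~\ref{cl:moments} are precisely the checksums~\eqref{eq:checks}. The claim has two further consequences. First, equality of block decks is preserved when a common suffix is appended. Second, the block $3$-deck determines the $3$-deck, because $n_{\bfx,010}=\sum_\ell a_\ell(n-N-a_\ell)$ and the eight multiplicities add up to $\binom n3$.

\begin{example}\label{ex:seven}
The sequences $\bfx=0110001$ and $\bfy=1000110$ have the common $(1,1)$-trace $10001$. Their vectors $(a_1,a_2,a_3)$ are $(1,1,4)$ and $(0,3,3)$. In both cases, $\sum a_\ell=6$, $\sum \ell a_\ell=15$ and $\sum a_\ell^2=18$, so the two $3$-decks coincide. By appending a common suffix, we obtain $f(n;1,1)\geq 4$ for all $n\geq 7$.
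\end{example}

For the upper bound, we represent $\bfx$ by its \emph{diagram}
$$\Lambda(\bfx)=\{(c,\ell):\ \ell\in[N],\ 1\leq c\leq a_\ell\}.$$
The cell in column $c$ and row $\ell$ belongs to the diagram exactly when the $c$-th zero precedes the $\ell$-th one. Together with $n$ and $N$, the diagram determines $\bfx$. For a polynomial $P$, let
$$S_P(\bfx)=\sum_{(c,\ell)\in\Lambda(\bfx)}P(c,\ell).$$
Summation over $c$ raises the degree by one. By Claim~\ref{cl:moments}, the block $4$-deck therefore determines $S_P$ whenever $\deg P\leq 2$. We only need the four polynomials
\begin{equation}\label{eq:four}
1,\qquad c,\qquad \ell,\qquad c^2-\ell^2 .
\end{equation}
Their span is invariant under translations and under the map $(c,\ell)\mapsto(-c,-\ell)$. The role of the last polynomial is explained by the next inequality.

\begin{lemma}\label{lem:square}
Let $K\geq 1$ and $\phi(i)=\big(i-\frac{K+1}{2}\big)^2$. Suppose that a set $\Lambda\subseteq[K]^2$ can be written both as $\{(c,\ell):c\leq e_\ell\}$ and as $\{(c,\ell):\ell\geq r_c\}$, for integers $0\leq e_\ell\leq K$ and $1\leq r_c\leq K+1$. Then,
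$$\sum_{\ell=1}^K\phi(e_\ell)+\sum_{c=1}^K\phi(r_c)\geq 2\sum_{i=1}^K\phi(i),$$
and equality implies that $e_\ell\geq \ell$ for all $\ell\in[K]$.
\end{lemma}
\begin{IEEEproof}
We have $\phi(i)-\phi(i-1)=2i-K-2$ and $\phi(K+1)=\phi(0)$. Telescoping gives
\begin{align*}
\phi(e_\ell)&=\phi(0)+\sum_{c=1}^{e_\ell}(2c-K-2),\\
\phi(r_c)&=\phi(0)-\sum_{\ell=r_c}^{K}(2\ell-K).
\end{align*}
Hence, the left-hand side of the inequality equals
$$2K\phi(0)+2\sum_{(c,\ell)\in\Lambda}(c-\ell-1).$$
The summand is negative exactly on the triangle $\{c\leq \ell\}$. The triangle is therefore a minimizer, and every minimizer contains it. For the triangle, $e_\ell=\ell$ and $r_c=c$, which gives the right-hand side.
\end{IEEEproof}

A related sum-of-squares argument was used in~\cite[Theorem~1.2]{A26} for sequences whose ones sit at the values of a polynomial. Similar to~\cite{GH21}, we now compare two candidate sequences by moving the reinserted symbols.

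\begin{theorem}\label{th:two}
Let $\bfx,\bfy\in\{0,1\}^n$ have a common $(1,1)$-trace. If $S_P(\bfx)=S_P(\bfy)$ for the four polynomials in~\eqref{eq:four}, then $\bfx=\bfy$. Consequently, for $n\geq 7$,
$$f(n;1,1)=g(n;1,1)=4.$$
\end{theorem}
\begin{IEEEproof}
Each of $\bfx$ and $\bfy$ arises from the common trace $\bfz$ by inserting a zero and a one. Form $\bfw$ by inserting into $\bfz$ the zero of $\bfx$ and the one of $\bfy$. Then, $\bfx$ is obtained from $\bfw$ by moving a single one, and $\bfy$ is obtained from $\bfw$ by moving a single zero.

Moving a one to the left across $K$ zeros, or a zero to the right across $K$ ones, removes $K$ cells from the diagram. The opposite moves add $K$ cells. Since $S_1(\bfx)=S_1(\bfy)$, the two moves both remove or both add the same number $K$ of cells. If $K=0$, then $\bfx=\bfw=\bfy$, so let $K\geq 1$. Reversing a sequence replaces its diagram by the complement in $[n-N]\times[N]$, rotated by a half turn, and this preserves the hypotheses. We may hence assume that both moves remove cells.

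The moving one passes $K$ consecutively numbered zeros, and the moving zero passes $K$ consecutively numbered ones. Translate the coordinates so that both sets of numbers become $[K]$. For $c,\ell\in[K]$, let $(c,r_c)$ be the cell of $\Lambda(\bfw)$ in column $c$ with the smallest row index, and let $(e_\ell,\ell)$ be the cell in row $\ell$ with the largest column index. Then,
\begin{align*}
\Lambda(\bfx)&=\Lambda(\bfw)\setminus\{(c,r_c):c\in[K]\},\\
\Lambda(\bfy)&=\Lambda(\bfw)\setminus\{(e_\ell,\ell):\ell\in[K]\}.
\end{align*}
The polynomial $\phi(c)-\phi(\ell)$ lies in the span of~\eqref{eq:four}, so it has the same sum over the two removed sets. Equivalently,
\begin{equation}\label{eq:tight}
\sum_{\ell=1}^K\phi(e_\ell)+\sum_{c=1}^K\phi(r_c)=2\sum_{i=1}^K\phi(i).
\end{equation}

Apply Lemma~\ref{lem:square} to $\Lambda=\Lambda(\bfw)\cap[K]^2$. Its parameters are obtained by replacing each $e_\ell$ with the nearest point of $[0,K]$, and each $r_c$ with the nearest point of $[1,K+1]$. Both intervals contain $(K+1)/2$, so any replacement that changes a value strictly decreases $\phi$. By~\eqref{eq:tight} and the lemma, no value is changed and equality holds. Thus, $e_\ell\geq\ell$ for all $\ell$.

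The polynomial $P=c$ gives $\sum_\ell e_\ell=1+\cdots+K$, and hence $e_\ell=\ell$. It follows that $\Lambda$ is the triangle $\{c\leq\ell\}$ and that $r_c=c$. Both removed sets equal the diagonal of $[K]^2$, and so $\bfx=\bfy$. The last statement follows from this and Example~\ref{ex:seven}.
\end{IEEEproof}

\begin{corollary}\label{cor:code}
Two distinct binary sequences of length $n$ with the same block $4$-deck have no common subsequence of length $n-2$. Over any alphabet, the sequences of length $n\geq4$ with a given $4$-deck form a two-deletion-correcting code.
\end{corollary}
\begin{IEEEproof}
The binary sequences have equal weights, so a common subsequence is a trace of the same type for both. Apply~\eqref{eq:GM} or Theorem~\ref{th:two}. For a larger alphabet, map one symbol to $1$ and all others to $0$. This preserves equality of $4$-decks and the existence of a common subsequence of length $n-2$. The positions of every symbol are thus determined.
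\end{IEEEproof}

Given the weight, the counts used in~\eqref{eq:GM} for $t=2$ are functions of $S_1$, $S_c$ and $S_\ell$. Hence, the four sums handle all three types of traces. We make no claim of improved redundancy over~\cite{GS19,SRB,GH21}. The point of the corollary is that it requires neither adjacency information nor any constraint on the sequence.

\section{Three-Deletion Analysis}\label{sec:three}

We now show that one more deletion defeats block decks of every order.

\begin{theorem}\label{th:three}
For every $k\geq 2$, there exist two distinct binary sequences of the same length $n\leq k^{300k}$ that have the same block $k$-deck and a common $(2,1)$-trace.
\end{theorem}

The two sequences have the form
\begin{equation}\label{eq:xy}
\bfx=0\,\bfv\,01\,\bfu\,\bfv,\qquad \bfy=\bfv\,\bfu\,0\,\bfv\,01,
\end{equation}
so that $\bfv\bfu\bfv$ is a common $(2,1)$-trace. The proof has three steps. We first show that it suffices for $\bfu$ to imitate a certain signed distribution determined by $\bfv$. We then choose $\bfv$ so that this distribution has the same low-order moments as a positive one. Finally, we take a periodic $\bfu$ with the positive distribution and cancel the remaining error exactly.

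Define the \emph{height} of the $\ell$-th one of a sequence to be $h_\ell=a_\ell-2\ell$, and let
$$p_{\bfx}(T,Z)=\sum_\ell T^\ell Z^{h_\ell}.$$

\begin{claim}\label{cl:ideal}
Let $\bfx$ and $\bfy$ have the same length. If $p_{\bfx}-p_{\bfy}$ lies in the ideal of $\mathbb R[T^{\pm1},Z^{\pm1}]$ generated by $(T-1)^k$ and $(Z-1)^k$, then $\bfx$ and $\bfy$ have the same block $k$-deck.
\end{claim}
\begin{IEEEproof}
For $i,j<k$, apply $(T\partial_T)^i(Z\partial_Z)^j$ and set $T=Z=1$. This shows that the sums $\sum_\ell \ell^ih_\ell^j$ agree. Since $a_\ell=h_\ell+2\ell$, Claim~\ref{cl:moments} applies.
\end{IEEEproof}

Call a list $(h_1,\ldots,h_N)$ of nonnegative integers \emph{admissible} if $h_N=0$ and $h_{\ell}\geq h_{\ell-1}-2$ for all $\ell$, where $h_0=0$. Such a list is the list of heights of the sequence formed by concatenating the strings $0^{h_\ell-h_{\ell-1}+2}1$. This sequence has length $3N$, and concatenating such sequences concatenates their lists. For instance, $(2,0)$ corresponds to $000011$.

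We write $\|F\|$ for the sum of the absolute values of the coefficients of a Laurent polynomial $F$, and set $I_r=T+T^2+\cdots+T^r$.

\begin{lemma}\label{lem:reduce}
Let $\bfv$ and $\bfu$ correspond to admissible lists $(v_1,\ldots,v_m)$ and $(u_1,\ldots,u_L)$, with $H>v_1>\cdots>v_m=0$ and all $u_j\leq H$. Let $\rho_h=1$ if $h\in\{v_1,\ldots,v_m\}$ and $\rho_h=0$ otherwise, and let $U_h=\sum_{j:\,u_j>h}T^j$. Then, the sequences in~\eqref{eq:xy} are distinct, and
$$\frac{p_{\bfx}-p_{\bfy}}{(T-1)(Z-1)T^m}=\sum_{h=0}^{H-1}Z^h\big(U_h-\rho_hI_L+E_h\big).$$
Here, $E_h\in\mathbb Z[T^{\pm1}]$ depends only on $\bfv$ and $L$, has exponents in $[-m,L+m]$, and satisfies $\|E_h\|\leq 2m$.
\end{lemma}
\begin{IEEEproof}
The heights of $0\bfv01$ are $v_1+1,\ldots,v_m+1,0$. In particular, the first heights of $\bfx$ and $\bfy$ differ. With $U=p_{\bfu}$ and $V=p_{\bfv}$, we have
\begin{align*}
p_{\bfx}&=ZV+T^{m+1}+T^{m+1}U+T^{m+L+1}V,\\
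p_{\bfy}&=V+T^mU+T^{m+L}ZV+T^{2m+L+1}.
\end{align*}
Their difference is
$$(T-1)T^m(U+T^LV)-(T^{m+L}-1)\big((Z-1)V+T^{m+1}\big).$$
After division by $(T-1)T^m$, this becomes
$$U+T^LV-I_{m+L}-(Z-1)T^{-m-1}I_{m+L}V.$$
Now, $U=I_L+(Z-1)\sum_hZ^hU_h$. Similarly, $V=I_m+(Z-1)\sum_hZ^hV_h$, where $V_h=\sum_{j:\,v_j>h}T^j$. Since $I_L+T^LI_m=I_{m+L}$, a further division by $Z-1$ leaves
$$\sum_{h}Z^h(U_h+T^LV_h)-\sum_{j=1}^mZ^{v_j}(T^{j-m}+\cdots+T^{j+L-1}).$$
The last bracket consists of $I_L$ and $m$ further monomials, while $T^LV_h$ has at most $m$ monomials. These terms make up $E_h$.
\end{IEEEproof}

Roughly speaking, the lemma asks that a fraction $\rho_h$ of the heights of $\bfu$ exceed $h$. This cannot hold literally unless $\rho_h$ is nonincreasing, but we only need agreement modulo $(Z-1)^k$. As heights may drop by two, $\bfv$ is allowed to skip levels. We use this freedom to let the \emph{local density} of its levels decrease from $1$ to $1/2$.

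For the rest of the section, fix $k\geq2$, let $H$ be the least power of two with $H\geq 384k^6$, and set
$$R=H^2,\qquad B=R^k,\qquad W=\frac{B}{8H},\qquad L=B^9.$$
All of these are powers of two, and $W\geq\max\{2^k,\,kB/R\}$. We make use of Markov's inequality~\cite{BE95}: A real polynomial $P$ of degree at most $k$ satisfies $\max|P'|\leq (2k^2/H)\max|P|$, where both maxima are over $[0,H]$.

\begin{lemma}\label{lem:positive}
There exist an admissible list $H>v_1>\cdots>v_m=0$ and integers $b_0,\ldots,b_H\geq W$ such that
$$\sum_{h=0}^Hb_hZ^h-B\Big(1+(Z-1)\sum_{h=0}^{H-1}\rho_hZ^h\Big)$$
is divisible by $(Z-1)^{k+1}$, with $\rho_h$ as in Lemma~\ref{lem:reduce}.
\end{lemma}
\begin{IEEEproof}
For $0\leq h<H$, let $\theta_h=1-\frac{h+1}{2H}$, and define $\rho_h$ by
$$\rho_0+\cdots+\rho_h=\lceil\theta_0+\cdots+\theta_h\rceil.$$
Since $1/2\leq\theta_h<1$, we have $\rho_h\in\{0,1\}$ and $\rho_0=1$, and no two consecutive values $\rho_h$ vanish. The indices $h$ with $\rho_h=1$, in decreasing order, therefore form an admissible list.

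For a real polynomial $P$ of degree at most $k$, let
$$\mu(P)=P(0)+\sum_{h=0}^{H-1}\rho_h\big(P(h+1)-P(h)\big).$$
Suppose that $P$ is nonnegative at $0,1,\ldots,H$. Put $\sigma=\sum_{h=0}^HP(h)$ and $A=\max_{[0,H]}|P|$. We show that $\mu(P)\geq\sigma/(4H)$.

If each $\rho_h$ is replaced by $\theta_h$, then $\mu(P)$ becomes
$$\frac1{2H}\sum_{h=0}^{H-1}P(h)+\frac12P(H)\geq\frac{\sigma}{2H}.$$
The partial sums of $\rho_h-\theta_h$ lie in $[0,1)$. By summation by parts and Markov's inequality, the replacement changes the value by at most
$$\max|P'|+H\max|P''|\leq 6k^4A/H.$$
Markov's inequality also shows that $|P|\geq A/2$ on a subinterval of $[0,H]$ of length $H/(4k^2)$. This subinterval contains at least $H/(8k^2)$ integers, and so $A\leq16k^2\sigma/H$. The change is thus at most $96k^6\sigma/H^2\leq\sigma/(4H)$, as desired.

By Farkas' lemma, the functional $P\mapsto\mu(P)-\frac1{4H}\sum_hP(h)$ is a nonnegative combination of the evaluations at $0,\ldots,H$. Hence, there are real numbers $\nu_h\geq1/(4H)$ with $\mu(P)=\sum_h\nu_hP(h)$ for all $P$ of degree at most $k$. Equivalently,
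$$\sum_hB\nu_hZ^h=B\Big(1+(Z-1)\sum_h\rho_hZ^h\Big)+(Z-1)^{k+1}Q(Z)$$
for a real polynomial $Q$ of degree less than $H-k$. Round the coefficients of $Q$ to the nearest integers. This turns each $B\nu_h$ into an integer $b_h$ with $|b_h-B\nu_h|\leq2^k$, so that $b_h\geq 2W-2^k\geq W$.
\end{IEEEproof}

We turn next to the cancellation of errors. For $F,G\in\mathbb R[T^{\pm1}]$, write $F\equiv G$ if $(T-1)^k$ divides $F-G$. Call $F$ \emph{integral} if it is congruent to an element of $\mathbb Z[T^{\pm1}]$. For integers $j$ and $d\geq1$, the binomial series at $T=1$ gives
\begin{equation}\label{eq:binom}
T^j\equiv\sum_{i=0}^{k-1}\binom{j/d}{i}(T^d-1)^i .
\end{equation}
Let $\tau_0,\tau_1,\ldots=0,1,1,0,\ldots$ be the Thue--Morse sequence. We also need Prouhet's classical identity (see~\cite{AS99}): For $s\geq k$ and $d\geq 1$,
\begin{equation}\label{eq:TM}
\sum_{r=0}^{2^s-1}(-1)^{\tau_r}T^{rd}=\prod_{i=0}^{s-1}\big(1-T^{2^id}\big)\equiv0 .
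\end{equation}

\begin{lemma}\label{lem:round}
Let $F$ be integral, with exponents in $[-3L,3L]$ and $\|F\|\leq B^2$. Then, $F$ is congruent to a sum of terms $\pm T^{qB+r}$, where $0\leq q<L/B$ and $0\leq r<W$, and no two terms have the same $q$.
\end{lemma}
\begin{IEEEproof}
We have $|\binom{\alpha}{i}|\leq(|\alpha|+1)^i$ for real $\alpha$. By~\eqref{eq:binom}, any $G$ with exponents in $[-3kRd,3kRd]$ is therefore congruent to $\widehat G(T^d)$, for a polynomial $\widehat G$ of degree less than $k$ with
$$\|\widehat G\|\leq(6kR+2)^k\|G\|\leq B^2\|G\|.$$

Apply this to $F$ with $d=L/R$, and set aside the integer parts of the $k$ resulting coefficients. What remains is integral, has norm at most $k$, and has exponents in $[0,kd)$. Treat it in the same way with $d/R$ in place of $d$, and continue until $d=1$. At that point nothing remains. Indeed, by~\eqref{eq:binom} with $d=1$, an integral polynomial of degree less than $k$ is congruent, and hence equal, to an integer polynomial of degree less than $k$.

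There are $9k$ steps in total. Thus, $F$ is congruent to a sum of at most $9k(B^4+k)\leq B^5$ terms $\pm T^{j}$, with repetitions allowed. Every exponent has the form $j=id$, where $0\leq i<k$ and $d\leq L/R$ is a power of $R$. If $d\geq B$, then $B$ divides $j$, and otherwise $j<kB/R\leq W$. In either case, $j=qB+r$ with $0\leq r<W$ and $0\leq q<L/(2B)$.

It remains to make the quotients $q$ distinct. By~\eqref{eq:TM}, for any integer $a\geq1$,
$$T^{qB+r}\equiv-\sum_{i=1}^{2^k-1}(-1)^{\tau_i}\,T^{(q+ia)B+r}.$$
Apply this substitution once to each of the terms in turn, choosing $a$ so that the quotients $q+ia$ avoid those produced by earlier substitutions. At most $2^kB^5$ quotients are ever produced, so at most $4^kB^5<B^6$ values of $a$ are excluded. We may thus always take $a\leq B^6$. All final quotients are then less than $L/(2B)+2^kB^6\leq L/B$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:three}]
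Take $\bfv$ and $b_0,\ldots,b_H$ from Lemma~\ref{lem:positive}. Setting $Z=1$ there shows that $\sum_hb_h=B$. Let $\beta_h=(b_{h+1}+\cdots+b_H)/B$. Since $\sum_hb_hZ^h=B\big(1+(Z-1)\sum_h\beta_hZ^h\big)$, the lemma gives
$$(Z-1)^k\ \Big|\ \sum_{h=0}^{H-1}(\beta_h-\rho_h)Z^h.$$
By Claim~\ref{cl:ideal} and Lemma~\ref{lem:reduce}, it therefore suffices to find an admissible list $(u_1,\ldots,u_L)$, with entries at most $H$, such that
\begin{equation}\label{eq:goal}
U_h-\beta_hI_L+E_h\equiv0,\qquad 0\leq h<H.
\end{equation}

\emph{The periodic list.} For $0\leq h<H$, an \emph{$h$-window} is the list $(h+\tau_0,\ldots,h+\tau_{W-1})$. It contains $W/2$ copies of each of $h$ and $h+1$. Form one period by writing a constant stretch of height $H$, an $(H-1)$-window, a constant stretch of height $H-1$, an $(H-2)$-window, and so on, ending with a $0$-window and a constant stretch of height $0$. Since $b_h\geq W$, the lengths of the stretches can be chosen so that each height $h$ occurs exactly $b_h$ times. Some stretches may be empty, but the last one is not. Repeat this period $L/B$ times.

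The resulting list is admissible. It remains so if we \emph{flip} any entries of the $h$-windows, that is, exchange $h$ and $h+1$ there, because consecutive entries still drop by at most two. Flips in an $h$-window affect $U_h$ and no other $U_{h'}$.

\emph{The error is small and integral.} Let $F_h$ be the left-hand side of~\eqref{eq:goal} for the periodic list. By periodicity,
$$U_h-\beta_hI_L=\frac{T^L-1}{T^B-1}\sum_{j=1}^Bc_jT^j,$$
where $|c_j|\leq1$ and $\sum_jc_j=0$. For $0\leq\alpha\leq1$, we have $|\binom\alpha i|\leq1$. Thus, \eqref{eq:binom} with $d=B$ yields real numbers $\gamma_i$ with $|\gamma_i|\leq B$ such that
$$F_h\equiv(T^L-1)\sum_{i=1}^{k-1}\gamma_i(T^B-1)^{i-1}+E_h.$$
The right-hand side has exponents in $[-H,2L]$ and norm at most $2^kB+2H\leq B^2$.

Furthermore, $I_L\equiv T\sum_{i=1}^k\binom Li(T-1)^{i-1}$. The numbers $L$ and $B$ are powers of two with $L\geq kB$, so $B$ divides $\binom Li=\frac Li\binom{L-1}{i-1}$ for $1\leq i\leq k$. Since $B\beta_h$ is an integer, $\beta_hI_L$ is integral, and hence so is $F_h$.

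\emph{The correction.} Let $j_h\in[B]$ be the index at which the first $h$-window starts. Apply Lemma~\ref{lem:round} to the above representative of $F_h$, multiplied by $-T^{-j_h}$. We find that $-F_h$ is congruent to a sum of terms $\pm T^{j_h+qB+r}$, whose exponents are indices in pairwise distinct $h$-windows.

Flipping the entry with index $j=j_h+qB+r$ adds $(-1)^{\tau_r}T^j$ to $U_h$. Flipping all the \emph{other} entries of the same window instead adds a polynomial congruent to $-(-1)^{\tau_r}T^j$, by~\eqref{eq:TM}. Each required term, whatever its sign, can therefore be supplied by its own window. Doing so for every $h$ establishes~\eqref{eq:goal}.

Finally, $H<768k^6\leq k^{16}$ and $L=H^{18k}$. The sequences in~\eqref{eq:xy} thus have length $3(L+2m+1)\leq k^{300k}$.
\end{IEEEproof}

We can now answer the question posed in the introduction.

\begin{corollary}\label{cor:class}
For fixed $t_0,t_1\geq0$, the function $g(n;t_0,t_1)$ is bounded in $n$ if and only if $t_0t_1\leq1$. If $t_0t_1\geq2$, then
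$$g(n;t_0,t_1)=\Omega\Big(\frac{\log n}{\log\log n}\Big).$$
\end{corollary}
\begin{IEEEproof}
The cases with $t_0t_1\leq1$ are covered by~\eqref{eq:GM} and Theorem~\ref{th:two}. Otherwise, we may assume by symmetry that $t_0\geq2$ and $t_1\geq1$. Let $n\geq k^{300k}+t_0+t_1$. Extend the sequences of Theorem~\ref{th:three} to length $n$ by a common suffix with at least $t_0-2$ zeros and $t_1-1$ ones. The extended sequences have the same block $k$-deck and a common $(t_0,t_1)$-trace, so that $g(n;t_0,t_1)>k$.
\end{IEEEproof}

The checksums~\eqref{eq:checks} of these two sequences agree exactly. Hence, the lower bound applies to any selection of such checksums and any moduli, even if they are allowed to depend on $n$.

\section{Reconstruction from Multiple Traces}\label{sec:multi}

We conclude with the case of several traces, each obtained through $t$ arbitrary deletions. Let $M(n,t,k)$ be the least $M$ such that no two distinct sequences in $\{0,1\}^n$ with the same block $k$-deck have $M$ distinct common subsequences of length $n-t$. In other words, this is the number of distinct traces that guarantees reconstruction. We use the following result of Pham, Goyal and Kiah.

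\begin{lemma}[{\cite[Theorem~4]{PGK}}]\label{lem:PGK}
Let $1\leq d\leq t\leq n$. If $\bfx,\bfy\in\{0,1\}^n$ have no common subsequence of length $n-d+1$, then they have at most $\binom{2d}{d}n^{t-d}/(t-d)!$ distinct common subsequences of length $n-t$.
\end{lemma}

\begin{theorem}\label{th:multi}
For fixed $t\geq3$ and $k\geq1$, as $n\to\infty$,
$$M(n,t,k)=\begin{cases}\Theta(n^{t-1}),&k=1,\\ \Theta(n^{t-2}),&k=2,3,\\ \Theta(n^{t-3}),&k\geq4.\end{cases}$$
\end{theorem}
\begin{IEEEproof}
Let $d=1,2,3$ in the three respective cases. Distinct sequences with the same block $k$-deck have no common subsequence of length $n-d+1$. This is trivial for $d=1$, follows from~\eqref{eq:GM} for $d=2$, and is Corollary~\ref{cor:code} for $d=3$. Lemma~\ref{lem:PGK} now gives the upper bounds.

For the lower bounds, take distinct sequences of some fixed length $n_0$ with the same block $k$-deck and a common subsequence $\bfz$ of length $n_0-d$. These are provided by the pair $01,10$, by Example~\ref{ex:seven} and by Theorem~\ref{th:three}, respectively. As in~\cite[Section~III]{GM17}, append to both an alternating string of length $n-n_0$. Deleting different sets of $t-d$ zeros from this string gives $\Omega(n^{t-d})$ different strings. Each of them, preceded by $\bfz$, is a common subsequence of length $n-t$.
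\end{IEEEproof}

Thus, raising the order of the block deck from one to four saves a factor of order $n^2$ in the number of traces, while any further fixed increase saves at most a constant factor. For $t=3$, Lemma~\ref{lem:PGK} shows that the block $4$-deck and $21$ distinct traces always suffice. By Theorem~\ref{th:three}, no block deck of fixed order brings this number down to one for all $n$.

\end{document}
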